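\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Small formulations of disjunctive constraints are\\ exponentially weaker under branch-and-cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunctive constraint with $d$ alternatives is classically modeled with $d-1$ binary variables. There are formulations with equally strong relaxations that use $\lceil\log_2 d\rceil$ integer (control) variables, or only two if their domain may have holes. We show that these savings have an exponential price in branch-and-cut, and we determine exactly where it begins. For every irredundant combinatorial disjunctive constraint, we give a model with $k$ copies of the constraint that the classical formulation solves with $O(kd)$ split cuts and $d$ leaves. With any formulation that has at most $d-2$ control variables per copy, every proof of optimality has size exponential in $k$. The proof branches on one constraint at a time, and it may add locally valid cuts of any rank, derived from arbitrary disjunctions on all the control variables with arbitrary coefficients. The hard instances are typical: once the formulation is fixed, they include almost every multiple-choice knapsack problem of a simple form with $0/1$ weights. We also find a second exact threshold at $\log_2 d$ control variables. Below it, no number of cuts from two-term disjunctions on the control variables can prevent an exponential search tree.
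\end{abstract}

\section{Introduction}

Let $S=\bigcup_{a=1}^d P^a$ be a union of polytopes, and suppose that an optimization problem contains many constraints of the form $\lambda^j\in S$, tied together by linear inequalities. The usual way to solve such a problem is to write a mixed-integer programming (MIP) formulation for each disjunctive constraint separately, and to pass the result to a branch-and-cut solver. The modeler must then choose among the many formulations of $S$.

The classical \emph{unary} formulation has one binary variable per alternative, or $d-1$ after one is eliminated. Starting with Vielma and Nemhauser~\cite{VN}, a series of papers has built formulations with about $\log_2 d$ integer variables that are \emph{ideal}, meaning that their relaxations have no fractional extreme points~\cite{HVcomb,HVgeom,HVpwl,Vielma}. No traditional formulation can use fewer integer variables in general~\cite{LVZ}. Huchette and Vielma~\cite{HV} passed this barrier with \emph{mixed-integer branching formulations}, whose integer (control) variables range over a set with holes. They showed that two control variables then suffice for an ideal formulation of any combinatorial disjunctive constraint.

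One could go further and use no control variables at all, by branching directly on the alternatives. The reason given in~\cite{HV} for keeping some is that they let general-purpose cutting planes combine information from many constraints. It is argued there, following Bonami et al.~\cite{BLTW}, that this machinery still applies to very small formulations, through wide splits and other two-term disjunctions. This leaves a basic question open. The cuts can still be generated, but are they still as powerful? How many control variables does branch-and-cut need?

We show that, in the worst case, it needs all $d-1$ of them. The smallest example already shows the effect. Suppose that each of $k$ agents picks one of four options, recorded by a unit vector $\mu^j\in\bbR^4$, and consider the following version of Jeroslow's problem~\cite{Jeroslow}:
\begin{equation}\label{eq:example}
  \max\Big\{\sum\nolimits_{j=1}^k\mu^j_1 \;:\; \sum\nolimits_{j=1}^k\mu^j_1\le \lfloor k/2\rfloor+\tfrac12\Big\}.
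\end{equation}
If $\mu^j_1,\mu^j_2,\mu^j_3$ are declared binary, a single Chv\'atal--Gomory cut solves the problem. The logarithmic formulation instead keeps $\mu^j$ continuous and declares $z^j_1=\mu^j_2+\mu^j_3$ and $z^j_2=\mu^j_3+\mu^j_4$ binary. It is also ideal, and it has the same relaxation. We will see that it needs $2^{\Omega(k)}$ nodes and cuts, even with split cuts of any rank on arbitrary integer combinations of all $2k$ binary variables.

The closest earlier work is by Dash, G\"unl\"uk and Hildebrand~\cite{DGH}. They show that, among binarizations of bounded integer variables, the unimodular ones (which include the unary one) have the strongest split closures. Binarizations and encodings have also been compared through sequential convexification~\cite{ACD} and through their branching behavior~\cite{HVpwl,YV}. None of these results bounds the length of a proof that may use general cuts of any rank. Basu et al.~\cite{BCDJ2} prove exponential lower bounds for Jeroslow's problem, but for branch-and-bound with sparse disjunctions. Exponential lower bounds for strong cutting plane systems~\cite{Dash,Sheshadri} use instances that are hard for Chv\'atal--Gomory cuts, whereas ours must be easy for them. Finally, Hrube\v{s} and Pudl\'ak~\cite{HP} show that the pigeonhole principle becomes hard for cutting planes when it is written in bits. There the linking constraints are themselves rewritten as clauses, which weakens the relaxation. In our setting the linking constraints are untouched, and only the control variables change.

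We make the following contributions.
\begin{itemize}
\item \textbf{A lower bound for branch-and-cut with general disjunctive cuts.} If the weights of a knapsack constraint are far from the span of the control variables, then rounding its right-hand side takes exponentially many steps. We place no restriction on the rank, density or coefficients of the cuts.
\item \textbf{An exact threshold at $d-1$ control variables.} For every irredundant combinatorial disjunctive constraint, one explicit model is easy for the unary formulation and exponentially hard for every formulation with fewer control variables, even one designed for that model. For a formulation chosen in advance, almost all $0/1$ weights give a hard knapsack problem.
\item \textbf{An exact threshold at $\log_2 d$ control variables.} The logarithmic bound that holes were introduced to avoid returns as a bound on the search tree. With two control variables per constraint and cuts from two-term disjunctions on them, $(d/4)^k$ leaves are needed for a model that the logarithmic formulation solves at the root.
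\end{itemize}

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, $\Delta^d=\{\mu\in\bbR^d_+:\sum_a\mu_a=1\}$, and $\be^a$ for the $a$-th unit vector. Since we prove lower bounds, we widen the definition of a formulation in~\cite{HV} by allowing auxiliary continuous variables and nonpolyhedral relaxations.

\begin{definition}
A \emph{formulation} of $S\subseteq\bbR^n$ with $r$ \emph{control variables} consists of a convex set $R\subseteq\bbR^{n+m+r}$ and an arbitrary set $H\subseteq\bbR^r$ such that
\[
  S=\{\lambda : (\lambda,u,z)\in R\text{ for some }u\in\bbR^m\text{ and }z\in H\}.
\]
\end{definition}

\subsection{Combinatorial disjunctive constraints}\label{sec:cdc}

For $T\subseteq[n]$, let $P(T)=\{\lambda\in\Delta^n:\supp(\lambda)\subseteq T\}$. A \emph{combinatorial disjunctive constraint}~\cite{HVcomb} requires $\lambda\in S=\bigcup_{a=1}^dP(T^a)$. Examples include the SOS1 and SOS2 constraints, piecewise linear functions on triangulations, and the annulus relaxation studied in~\cite{HV}. We fix any such constraint with $d\ge4$ that is \emph{irredundant}, meaning that $T^a\not\subseteq T^b$ for $a\neq b$.

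The \emph{unary formulation} of $S$ is
\begin{equation}\label{eq:unary}
  \lambda_v\le\sum\nolimits_{a:v\in T^a}z_a\quad\forall v\in[n],\qquad(\lambda,z)\in\Delta^n\times\Delta^d,\qquad z\text{ integer}.
\end{equation}
It has $d-1$ control variables once $z_d$ is eliminated. Given distinct codes $H=(h^a)_{a=1}^d$ in convex position, the \emph{embedding formulation}~\cite{HV,Vielma} has relaxation $R=\Conv\big(\bigcup_aP(T^a)\times\{h^a\}\big)$.

Let $p^a$ be the barycenter of $P(T^a)$. All of our models are built from $k$ \emph{copies} of the system
\begin{equation}\label{eq:copy}
  \lambda^j=\sum\nolimits_{a=1}^d\mu^j_a\,p^a,\qquad \mu^j\in\Delta^d,\qquad \lambda^j\in S.
\end{equation}
For the SOS1 constraint, $\mu^j$ is simply $\lambda^j$. In general, $\supp(\lambda^j)$ contains $T^a$ whenever $\mu^j_a>0$. By irredundancy,
\begin{equation}\label{eq:unit}
  \lambda^j\in P(T^a)\quad\Longleftrightarrow\quad\mu^j=\be^a.
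\end{equation}
Thus the solutions of~\eqref{eq:copy} for $j\in[k]$ correspond to \emph{assignments} $x\in[d]^k$. We identify $x$ with the array $\mu\in\{0,1\}^{k\times d}$ given by $\mu^j=\be^{x_j}$. We call a pair $(j,a)\in[k]\times[d]$ an \emph{entry}, and say that $x$ \emph{selects} it if $x_j=a$.

To formulate a model, one chooses a formulation $(R^j,H^j)$ of $S$ for each copy. These may differ from copy to copy. The \emph{variables of copy $j$} are $(\mu^j,\lambda^j,u^j,z^j)$. The \emph{relaxation} of the model replaces $\lambda^j\in S$ by $(\lambda^j,u^j,z^j)\in R^j$, and a point of the relaxation is \emph{feasible} if $z^j\in H^j$ for all $j$. We also allow \emph{aggregated} control variables. These are affine functions of the variables of all the copies, such as sums known to be integral, and they impose no further constraint. We write $\rho$ for the total number of control variables of both kinds.

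For every entry $(j,a)$, fix a point $(p^a,u^{j,a},h^{j,a})\in R^j$ with $h^{j,a}\in H^j$. For an embedding formulation we take $h^{j,a}=h^a$. Let $\xi(\mu)$ be the point whose variables in copy $j$ are
\[
  (\mu^j,\lambda^j,u^j,z^j)=\sum\nolimits_{a=1}^d\mu^j_a\,(\be^a,p^a,u^{j,a},h^{j,a}),
\]
and let $z(\mu)\in\bbR^\rho$ be the vector of all control variables at $\xi(\mu)$. Both maps are affine. By convexity, $\xi(\mu)$ satisfies the relaxed constraints of every copy whenever $\mu\in(\Delta^d)^k$.

\subsection{Branch-and-cut proofs}

We measure the work of an algorithm by the proof that it produces, along the lines of Basu et al.~\cite{BCDJ1}. A \emph{disjunction} for a convex set $P$ is a finite list of convex sets $D_1,\dots,D_q$, called its \emph{terms}, whose union contains every feasible point of $P$. It is \emph{on} a collection of variables if membership in each term depends only on those variables.

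\begin{definition}
A \emph{branch-and-cut proof} of an upper bound on the objective is a finite rooted tree of convex sets. The root is the relaxation of the model, and the bound holds on every leaf. Each inner node $P$ has a disjunction $D_1,\dots,D_q$ and is of one of two kinds.
\begin{itemize}
\item A \emph{branching node} has the children $P\cap D_1,\dots,P\cap D_q$.
\item A \emph{cutting node} has one child. It is obtained from $P$ by adding a linear inequality, in any of the variables, that is valid on each $P\cap D_i$.
\end{itemize}
The \emph{size} of the proof is one plus the total number of terms in its disjunctions. The proof is \emph{admissible} if each branching disjunction is on the variables of a single copy, and each cutting disjunction is on all the control variables together with the variables of a single copy.
\end{definition}

Admissible branching includes variable branching on the $z^j$, SOS branching, and every branching scheme in the sense of~\cite{HV}. Admissible cuts include all split cuts on the control variables, and hence Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. They also include cuts from wide splits, from non-parallel two-term disjunctions, and from lattice-free polyhedra. A branch-and-bound tree that branches on arbitrary dense disjunctions in the control variables, and adds no cuts of its own, is also covered: its leaves are the terms of one cutting disjunction.

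\subsection{Summary of main contributions}\label{sec:summary}

Take weights $f\in\{0,1\}^{k\times d}$ and a number $0<\gamma<1$. Call copy $j$ \emph{mixed} if $f^j$ takes both values. Let $k_1$ be the number of mixed copies, and let $t$ be $\lfloor k_1/2\rfloor$ plus the number of copies with $f^j=(1,\dots,1)$. Our basic model is the multiple-choice knapsack problem
\begin{equation}\label{eq:knapsack}
  \max\big\{f\cdot\mu \;:\; f\cdot\mu\le t+\gamma,\ \ \eqref{eq:copy}\text{ holds for all }j\in[k]\big\}.
\end{equation}
Its optimal value is $t$. If $k_1\ge1$, its relaxation has value $t+\gamma$ under every formulation.

\begin{definition}
A direction $w\in\bbR^{k\times d}$ is \emph{silent} if $\sum_aw^j_a=0$ for all $j$ and $z(\mu+w)=z(\mu)$ for all $\mu$. For $h,B>0$, the weights $f$ are \emph{$(h,B)$-hidden} if, for every set $E$ of fewer than $h$ entries, there is a silent direction $w$ that vanishes on $E$ and has $f\cdot w=1$ and $\|w\|_1\le B$.
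\end{definition}

In words, the control variables do not determine $f\cdot\mu$, even with the help of any fewer than $h$ coordinates of $\mu$. Our main technical result, proved in Section~\ref{sec:proof-main}, turns this property into a lower bound. We read $1/0$ as $+\infty$.

\begin{theorem}\label{thm:main}
Suppose that $f$ is $(h,B)$-hidden, and let $0\le\eps<\gamma$. Every admissible proof of $f\cdot\mu\le t+\eps$ for model~\eqref{eq:knapsack} has size at least
\[
  \min\left\{\frac{e^{h/(44d)}}{12k^2d},\ \ \frac{1/\eps-1/\gamma}{3Bkd}\right\}.
\]
\end{theorem}

The bound is exponential in $h/d$ for proofs of optimality, where $\eps=0$. If $\gamma=2^{-k}$ and $B$ is polynomially bounded, it remains exponential for proofs that close only half of the gap. The rest of the paper establishes the following.
\begin{enumerate}
\item \textbf{[Proposition~\ref{prop:unary}]} The unary formulation solves~\eqref{eq:knapsack} at the root with $kd+1$ split cuts, for every $f$.
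\item \textbf{[Proposition~\ref{prop:named}]} One explicit $f$ is exponentially hard for the Gray, zig-zag, moment curve and exotic encodings of~\cite{HV}.
\item \textbf{[Theorem~\ref{thm:random}]} For any formulation that saves at least one control variable per copy on average, almost every $f$ is exponentially hard.
\item \textbf{[Theorem~\ref{thm:threshold}]} One explicit model is easy for the unary formulation and exponentially hard for all formulations with at most $d-2$ control variables per copy.
\item \textbf{[Proposition~\ref{prop:log} and Theorem~\ref{thm:leaves}]} A second model is solved at the root with $\lceil\log_2d\rceil$ binary variables per copy, but needs $d^k/2^\rho$ leaves if all disjunctions are on the $\rho$ control variables and the cuts come from two-term disjunctions.
\end{enumerate}
Complete enumeration gives proofs of size $O(d^k)$. For fixed $d$, the exponents in our lower bounds are therefore optimal up to a constant factor. We have not tried to optimize the constants.

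Theorem~\ref{thm:main} has three limits. First, it does not cover a branching on many copies at once that is followed by cuts valid only in the resulting branch. Second, for a positive tolerance $\eps$, the bound is at most of order $1/\eps$. It is exponential in the number of digits of accuracy, and says nothing when $\eps$ is a constant. Third, as in~\cite{BCDJ1}, a proof may not discard feasible points. This excludes symmetry breaking, and the use of a strict objective cutoff as a constraint from which to derive cuts.

\section{Formulations with fewer than $d-1$ control variables}

\subsection{The unary formulation}

We begin with the upper bound. It also holds for any formulation whose relaxation is contained in that of~\eqref{eq:unary}, such as the ideal embedding formulation with unit vectors as codes.

\begin{proposition}\label{prop:unary}
With the unary formulation for every copy, $kd+1$ split cuts prove $f\cdot\mu\le t$ for model~\eqref{eq:knapsack}, with no branching.
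\end{proposition}
\begin{proof}
The inequality $\mu^j_a\ge z^j_a$ is a cut from the split $z^j_a\le0\vee z^j_a\ge1$. It is trivial on the first term. On the second term $z^j=\be^a$, so $\lambda^j\in P(T^a)$, and $\mu^j_a=1$ by~\eqref{eq:unit}. Since $\mu^j$ and $z^j$ both sum to one, these $kd$ cuts force $\mu=z$. The second term of the split $f\cdot z\le t\vee f\cdot z\ge t+1$ then misses the relaxation, which gives the cut $f\cdot\mu\le t$.
\end{proof}

\subsection{The logarithmic and two-dimensional encodings}

Huchette and Vielma~\cite{HV} work with four encodings. The reflected binary Gray and zig-zag encodings have $\lceil\log_2d\rceil$ control variables. The moment curve encoding and the exotic encoding, which is defined for $d=4s$, have two.

\begin{proposition}\label{prop:named}
Let $f^j=\be^1$ for all $j$. Suppose that each copy uses the embedding formulation with one of these four encodings, and that there are no aggregated variables. For $0\le\eps<\gamma$, every admissible proof of $f\cdot\mu\le t+\eps$ for model~\eqref{eq:knapsack} has size at least
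\[
  \frac{1}{24k^2d}\,\min\big\{e^{k/(44d)},\ 1/\eps-1/\gamma\big\}.
\]
\end{proposition}
\begin{proof}
The table lists the first four codes of each encoding, without trailing zero coordinates, and an affine dependence among them.
\[
\begin{array}{l|l|l}
\text{encoding} & h^1,\ h^2,\ h^3,\ h^4 & \text{dependence}\\ \hline
\text{Gray} & (0,0),\ (1,0),\ (1,1),\ (0,1) & (1,-1,1,-1)\\
\text{zig-zag} & (0,0),\ (1,0),\ (1,1),\ (2,1) & (1,-1,-1,1)\\
\text{moment curve} & (1,1),\ (2,4),\ (3,9),\ (4,16) & (1,-3,3,-1)\\
\text{exotic} & (-s,0),\ (s,0),\ (s,s),\ (1-s,s) & \big(1,-1,\frac{2s}{2s-1},-\frac{2s}{2s-1}\big)
\end{array}
\]
Placed in any one copy, the dependence is a silent direction $w$ with $f\cdot w=1$ and $\|w\|_1\le8$. A set of fewer than $k$ entries misses some copy. Hence $f$ is $(k,8)$-hidden, and Theorem~\ref{thm:main} applies.
\end{proof}

Problem~\eqref{eq:example} is the case of the SOS1 constraint with $d=4$ and the Gray encoding.

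\subsection{Almost all weights are hard}

Next we allow any formulation, with any aggregated variables, and count only the total number of control variables. The unary formulation has $\rho=k(d-1)$.

\begin{theorem}\label{thm:random}
Let $0<\delta<1$, and fix a formulation of the $k$ copies with $\rho\le k(d-1)-\delta kd$. Choose $f\in\{0,1\}^{k\times d}$ uniformly at random. With probability at least $1-2^{-\delta kd/2}$, the following holds for all $0\le\eps<\gamma<1$. Every admissible proof of $f\cdot\mu\le t+\eps$ for model~\eqref{eq:knapsack} has size at least
\[
  \frac{1}{12k^2d^2}\,\min\left\{\exp\left(\frac{\delta k}{704\log_2(2/\delta)}\right),\ \frac1\eps-\frac1\gamma\right\}.
\]
\end{theorem}
\begin{proof}
Put $\Lambda=\log_2(2/\delta)>1$ and $h=\delta kd/(16\Lambda)$. By Theorem~\ref{thm:main}, it suffices to show that $f$ is $(h,2kd)$-hidden with the stated probability. We use a quantitative form of Odlyzko's argument~\cite{Odlyzko}.

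Fix a set $E$ of $m=\lceil h\rceil-1$ entries. The silent directions that vanish on $E$ form a linear space of dimension
\[
  \nu\ge k(d-1)-\rho-m\ge\delta kd-m>0.
\]
Take a matrix whose columns are a basis of this space. Choose $\nu$ of its rows, the \emph{pivots}, whose determinant is largest in absolute value, and multiply on the right by the inverse of that submatrix. This gives a basis $w_1,\dots,w_\nu$ in which $w_i$ equals one at the $i$-th pivot and zero at the other pivots. By Cramer's rule, all coordinates of $w_i$ lie in $[-1,1]$.

Condition on the values of $f$ outside the pivots. The numbers $f\cdot w_i$ are then independent, and each is uniform on two values that differ by one. So, except with probability at most $2^{-\nu}$, some $i$ has $|f\cdot w_i|\ge1/2$. In that case $w=w_i/(f\cdot w_i)$ has $f\cdot w=1$ and $\|w\|_1\le2kd$.

By a union bound over $E$, the probability that $f$ is not $(h,2kd)$-hidden is at most
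\[
  \binom{kd}{m}2^{m-\delta kd}\le\left(\frac{2ekd}{h}\right)^{h}2^{-\delta kd}.
\]
Finally, $2ekd/h=16e\Lambda2^\Lambda\le2^{8\Lambda}$, and $8\Lambda h=\delta kd/2$.
\end{proof}

With $d-2$ control variables per copy we may take $\delta=1/d$. With at most $\lceil\log_2d\rceil$ per copy we may take $\delta=1/5$. In the latter case the exponent is $\Omega(k)$, with a constant that depends neither on $d$ nor on the encoding.

\subsection{One model that is hard for every formulation}

A modeler who knows $f$ can make~\eqref{eq:knapsack} easy by adding $f^j\cdot\mu^j$ as a control variable in each copy. To defeat such tailoring, we add a copy with index $0$ that decides which alternative is counted. Let $n_a=\sum_{j=1}^k\mu^j_a$ and $t=\lfloor k/2\rfloor$, and consider
\begin{equation}\label{eq:universal}
\begin{aligned}
  \max\quad & y\\
  \text{s.t.}\quad & y\le n_a+k(1-\mu^0_a) && \forall a\in[d],\\
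  & n_a\le t+\gamma+k(1-\mu^0_a) && \forall a\in[d],\\
  & \eqref{eq:copy} && \forall j\in\{0,1,\dots,k\}.
\end{aligned}
\end{equation}
The optimal value is $t$.

\begin{theorem}\label{thm:threshold}
For every irredundant combinatorial disjunctive constraint with $d\ge4$ alternatives, model~\eqref{eq:universal} has the following properties.
\begin{enumerate}
\item With the unary formulation, which has $d-1$ control variables per copy, there is an admissible proof of $y\le t$ with $O(kd)$ split cuts and $d$ leaves.
\item With any formulations that have at most $d-2$ control variables per copy and no aggregated variables, and for $0\le\eps<\gamma$, every admissible proof of $y\le t+\eps$ has size at least
\[
  \frac{1}{12k^2d^2}\,\min\big\{e^{k/(44d^2)},\ 1/\eps-1/\gamma\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, derive $\mu=z$ as in Proposition~\ref{prop:unary}, and branch on the $d$ values of $z^0$. In the branch $z^0=\be^a$ we have $y\le n_a\le t+\gamma$, and one split cut gives $n_a\le t$.

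For the second part, take $j\in[k]$. The $d$ points $h^{j,1},\dots,h^{j,d}$ lie in a space of dimension at most $d-2$, so they have a nonzero affine dependence. Scale it so that a coordinate $a(j)$ of largest absolute value equals one. Placed in copy $j$, it is a silent direction of $\ell_1$-norm at most $d$. Some $a\in[d]$ equals $a(j)$ for at least $k/d$ copies $j$, and a set of fewer than $k/d$ entries misses one of them. Hence the weights given by $f^j=\be^a$ for all $j\in[k]$ are $(k/d,d)$-hidden.

Now fix the variables of copy $0$ at $(\be^a,p^a,u^{0,a},h^{0,a})$, and substitute $y=n_a$. The relaxation and the feasible points of~\eqref{eq:universal} become those of~\eqref{eq:knapsack} with these weights. The same substitution turns an admissible proof of $y\le t+\eps$ into an admissible proof of $f\cdot\mu\le t+\eps$ of the same size. Theorem~\ref{thm:main} gives the bound.
\end{proof}

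\section{Formulations with fewer than $\log_2d$ control variables}

The previous section treats logarithmic and two-variable formulations alike. We now separate them from each other. All the disjunctions proposed in~\cite{HV} for branching and cutting have two terms and are on the control variables, so we focus on cuts of this type. Consider
\begin{equation}\label{eq:second}
  \max\Big\{\sum\nolimits_{j=1}^ky_j \;:\; 0\le y_j\le1-\mu^j_a\ \ \forall (j,a)\in[k]\times[d],\ \ \eqref{eq:copy}\text{ holds for all }j\in[k]\Big\}.
\end{equation}
Its optimal value is $0$. The upper bound is the usual sequential convexification argument.

\begin{proposition}\label{prop:log}
Let $r=\lceil\log_2d\rceil$, and suppose that each copy uses an embedding formulation with codes in $\{0,1\}^r$. Then fewer than $2kd$ split cuts prove $\sum_jy_j\le0$ for model~\eqref{eq:second}, with no branching.
\end{proposition}
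\begin{proof}
Fix $j$. The relaxation is a polytope. For each $c\in\{0,1\}^r$, we have $y_j=0$ on its (possibly empty) face $z^j=c$, by~\eqref{eq:unit}. Each function $|z^j_i-c_i|$ is affine on the relaxation. By checking the finitely many vertices, we find a constant $K$ for which the inequalities
\[
  y_j\le K\sum\nolimits_{i=1}^m|z^j_i-c_i|\qquad\forall c\in\{0,1\}^m
\]
are valid when $m=r$. Each inequality for a smaller $m$ is a cut from the split $z^j_{m+1}\le0\vee z^j_{m+1}\ge1$, once those for $m+1$ hold. After $2^r-1<2d$ cuts we reach $m=0$, which is $y_j\le0$.
\end{proof}

In the next theorem, branching may involve all the copies at once and may have any number of terms. The number of cuts is unlimited.

\begin{theorem}\label{thm:leaves}
Take any formulation of model~\eqref{eq:second} with $\rho$ control variables in total. Consider a branch-and-cut proof of $\sum_jy_j\le0$ in which all disjunctions are on the control variables, and each cutting disjunction has at most two terms. The proof has at least $d^k/2^\rho$ leaves.
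\end{theorem}

With $r$ control variables per copy the bound is $(d/2^r)^k$. It is exponential precisely when $r<\log_2d$, that is, whenever holes are used to go below the traditional bound. Proposition~\ref{prop:log} shows that this threshold is exact.

The proof is in Section~\ref{sec:proof-leaves}. Its geometric idea is not new: cuts from disjunctions with few terms can fail to converge finitely on a mixed-integer set. This was discovered by Cook, Kannan and Schrijver~\cite{CKS} and developed in~\cite{BCM,DG,DW}. We turn it into a count of leaves that holds for arbitrary sets $H^j$.

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The idea is to start from a random optimal assignment and move in a silent direction that increases the objective. Such a move never leaves a term of a disjunction on the control variables. It does violate some bounds $\mu^j_a\ge0$, so each derived inequality comes with a set of entries that the direction must avoid. These sets would normally accumulate along the proof. Lemma~\ref{lem:reset} shows that they can be reset after every step, at a small additive cost. Its role is like that of the random restrictions that remove wide clauses from resolution proofs~\cite{BP}.

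Take an admissible proof of size $N$, and put $g=\lceil h/(11d)\rceil-1$. Then $11gd<h$ and $e^{g/4}/9\ge e^{h/(44d)}/12$. We may therefore assume that
\begin{equation}\label{eq:small}
  N<\frac{e^{g/4}}{9k^2d},
\end{equation}
and we must show that $1/\eps\le1/\gamma+3BkdN$. Note that~\eqref{eq:small} implies $g\ge1$ and $N<2^g$.

A silent direction that vanishes on all mixed copies has $f\cdot w=0$. As $f$ is $(h,B)$-hidden, it follows that $k_1d\ge h$, and so $k_1>11g$. An assignment is optimal exactly when $\lfloor k_1/2\rfloor$ of the mixed copies select an entry of weight one. In particular, any choice of alternatives for at most $2g$ copies extends to an optimal assignment.

\paragraph{Step 1: Choosing a leaf.}
We use an adversary argument of the kind in~\cite{BCDJ2,Jeroslow}. Walk down from the root, keeping a set $J$ of copies whose alternatives have been fixed, initially empty. We maintain two properties:
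\begin{itemize}
\item the subtree of the current node has at most $N/2^{|J|}$ leaves, and so $|J|<g$;
\item the current node contains $\xi(x)$ for every optimal assignment $x$ that agrees with the fixed alternatives.
\end{itemize}
At a cutting node, go to the child. No feasible point is lost.

At a branching node, let $j$ be the copy that the disjunction is on. Say that a term \emph{accepts} alternative $a$ if it contains the points whose variables in copy $j$ are $(\be^a,p^a,u^{j,a},h^{j,a})$. If $j\in J$, some term accepts the fixed alternative, and we go to its child. If $j\notin J$, every alternative of copy $j$ occurs in an optimal assignment that agrees with the fixed alternatives, so every alternative is accepted by some term. If one term accepts all $d$ of them, go to its child. Otherwise, at least two terms each accept an alternative. Among these terms, choose one whose subtree has the fewest leaves. Go to its child, add $j$ to $J$, and fix copy $j$ to an alternative that the term accepts. The number of leaves at least halves, so both properties persist.

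The walk ends at a leaf. Call the copies outside the final set $J$, and their entries, \emph{free}. Let $\Omega$ be the set of optimal assignments that agree with the fixed alternatives. Let $\calA$ be the affine space of all $\mu\in\bbR^{k\times d}$ that agree with the fixed alternatives and have $\sum_a\mu^j_a=1$ for all $j$. By convexity, every branching term on our path contains $\xi(\mu)$ for all nonnegative $\mu\in\calA$.

A \emph{line} is an affine function $\ell$ on $\calA$ that is nonnegative on $\Omega$. The \emph{initial lines} are the zero function, the functions $\mu^j_a$ for free entries $(j,a)$, and $t+\gamma-f\cdot\mu$. Let $c_1(\mu),\dots,c_{M-1}(\mu)$ be the slacks at $\xi(\mu)$ of the cuts on our path, in order. Put $c_M(\mu)=t+\eps-f\cdot\mu$, and regard it as a last cut, derived at the leaf from the disjunction whose only term is the whole space. All the $c_i$ are lines, and their disjunctions have at most $N$ terms in total.

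\paragraph{Step 2: Breaking the cuts into elementary steps.}
Let $\Pi_i\subseteq\calA$ be the polytope on which the initial lines and $c_1,\dots,c_{i-1}$ are nonnegative. Then $\xi(\Pi_i)$ is contained in the node at which $c_i$ is derived. The disjunction at that node is on the control variables and the variables of some copy $j$. Put $\phi(\mu)=(z(\mu),\mu^j)$. For each of its terms $D$ that meets $\xi(\Omega)$, define the polytope
\[
  C_D=\Conv\{\phi(x):x\in\Omega,\ \xi(x)\in D\}.
\]
The term $D$ is convex, and the variables that it depends on are affine functions of $\phi(\mu)$ at the point $\xi(\mu)$. So $\phi(\mu)\in C_D$ implies $\xi(\mu)\in D$. It follows that $c_i$ is nonnegative on the nonempty polytope $\{\mu\in\Pi_i:\phi(\mu)\in C_D\}$. By the affine form of Farkas' lemma, we have on $\calA$ the identity
\begin{equation}\label{eq:farkas}
  c_i=\theta_1\ell_1+\dots+\theta_m\ell_m+\sigma\circ\phi .
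\end{equation}
Here the multipliers $\theta_1,\dots,\theta_m$ are nonnegative, each of $\ell_1,\dots,\ell_m$ is an initial line or one of $c_1,\dots,c_{i-1}$, and $\sigma$ is an affine function that is nonnegative on $C_D$. The affine functions on $\calA$ form a space of dimension at most $kd$, so by Carath\'eodory's theorem we may take $m\le kd$.

Fix one identity~\eqref{eq:farkas} for each pair $(i,D)$. The \emph{derived lines} are the $c_i$ together with all the partial sums $\theta_1\ell_1+\dots+\theta_{m'}\ell_{m'}$, for $1\le m'\le m$, in these identities. Each of them is nonnegative on all of $\Omega$, and there are at most $N(kd+1)$ of them.

\paragraph{Step 3: A random optimal assignment.}
Let $k'$ be the number of free mixed copies, and let $t'$ be the number of them that select weight one in any $x\in\Omega$. Both $t'$ and $k'-t'$ are at least $\lfloor k_1/2\rfloor-g\ge k_1/4$. Hence $\pi=t'/k'$ lies in $[1/4,3/4]$.

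Let the free copies choose their alternatives independently, as follows. A mixed copy picks weight one with probability $\pi$ and weight zero otherwise, and then picks a uniformly random alternative of that weight. Any other copy picks a uniformly random alternative. Each free entry is selected with probability at least $1/(4d)$. Since $t'$ is a mode of the binomial distribution with parameters $k'$ and $\pi$, the outcome lies in $\Omega$ with probability at least $1/(k+1)$. A \emph{random} $x\in\Omega$ will mean this outcome, conditioned on lying in $\Omega$.

Call a direction $w$ \emph{usable} if it is silent, vanishes on the copies in $J$, and has $f\cdot w=1$ and $\|w\|_1\le B$. Since $|J|<g$ and $11gd<h$, the assumption on $f$ gives:
\begin{equation}\label{eq:usable}
  \text{for every set of at most $10gd$ entries, some usable direction vanishes on it.}
\end{equation}
Usable directions are parallel to $\calA$. For a line $\ell$, we write $\partial_w\ell=\ell(\mu+w)-\ell(\mu)$, which does not depend on $\mu\in\calA$.

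\begin{lemma}\label{lem:reset}
For every line $\ell$ there is a set $E(\ell)$ of at most $3gd$ entries with the following property. With probability at least $1-3(k+1)e^{-g/4}$, a random $x\in\Omega$ satisfies
\begin{equation}\label{eq:reset}
  |\partial_w\ell-\partial_{w'}\ell|\le2B\,\ell(x)
  \qquad\text{for all usable $w,w'$ that vanish on $E(\ell)$.}
\end{equation}
\end{lemma}
\begin{proof}
Write $\ell(\mu)=\ell_0+\sum_{j\notin J}\sum_a\ell^j_a\mu^j_a$. For each weight $b$ that occurs in a free copy $j$, let $m_j(b)=\min\{\ell^j_a:f^j_a=b\}$. Define the \emph{excess} of a free entry and the \emph{slope} of a free mixed copy by
\[
  \eta(j,a)=\ell^j_a-m_j(f^j_a)\ge0,\qquad \beta_j=m_j(1)-m_j(0).
\]
Take $x\in\Omega$. If we replace $x_j$ by a minimizing alternative of the same weight, the assignment stays in $\Omega$, where $\ell\ge0$. Therefore
\begin{equation}\label{eq:excess}
  \eta(j,x_j)\le\ell(x)\qquad\text{for every free copy }j.
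\end{equation}
Next, suppose that $j$ and $j'$ are free mixed copies in which $x$ selects weights one and zero, respectively. Give $j$ a minimizing alternative of weight zero, and give $j'$ a minimizing alternative of weight one. The assignment again stays in $\Omega$, and $\ell$ drops by at least $\beta_j-\beta_{j'}$. Therefore
\begin{equation}\label{eq:slope}
  \beta_j-\beta_{j'}\le\ell(x).
\end{equation}

There are more than $10g$ free mixed copies. Sort them by slope, and let $U$ be the top $g$ and $L$ the bottom $g$. Let $Z$ be a set of $gd$ free entries of largest excess. Define $E(\ell)$ to consist of $Z$ and all entries of the copies in $U\cup L$. Consider the event that $x$ selects weight one in some copy of $U$, selects weight zero in some copy of $L$, and selects some entry of $Z$. Before conditioning on $\Omega$, this event fails with probability at most
\[
  (3/4)^g+(3/4)^g+e^{-gd/(4d)}\le3e^{-g/4}.
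\]
After conditioning, it fails with probability at most $3(k+1)e^{-g/4}$.

Suppose that the event occurs, and let $\alpha=\min_{j\in U}\beta_j$. By~\eqref{eq:excess}, every free entry outside $Z$ has excess in $[0,\ell(x)]$. By~\eqref{eq:slope}, every free mixed copy outside $U\cup L$ has slope in $[\alpha-\ell(x),\alpha]$. Put $\tau_j=m_j(0)$ if copy $j$ is mixed, and $\tau_j=m_j(b)-\alpha b$ if all its weights equal $b$. Then
\[
  |\ell^j_a-\tau_j-\alpha f^j_a|\le\ell(x)\qquad\text{for every free entry }(j,a)\notin E(\ell).
\]
A usable direction $w$ sums to zero in each copy and has $f\cdot w=1$. If it vanishes on $E(\ell)$, we get $|\partial_w\ell-\alpha|\le\|w\|_1\,\ell(x)\le B\,\ell(x)$. This gives~\eqref{eq:reset}.
\end{proof}

We have $3(k+1)(kd+1)\le9k^2d$. By~\eqref{eq:small} and a union bound, there is an $x\in\Omega$ that satisfies~\eqref{eq:reset} for every derived line. Fix this $x$.

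\paragraph{Step 4: The induction.}
For the initial lines we do not use the lemma. Instead we set $E(\mu^j_a)=\{(j,a)\}$, and $E(\ell)=\emptyset$ for the other two. Call an initial or derived line $\ell$ \emph{$\kappa$-safe} if
\[
  \partial_w\ell\ge-\kappa\,\ell(x)\qquad\text{for every usable $w$ that vanishes on $E(\ell)$.}
\]
Since $\ell(x)\ge0$, a $\kappa$-safe line remains safe for every larger $\kappa$. All initial lines are $(1/\gamma)$-safe. Indeed, the line $t+\gamma-f\cdot\mu$ has value $\gamma$ at $x$ and derivative $-1$, while the others have derivative $0$.

For each cut $c_i$, choose a term $D$ of its disjunction that contains $\xi(x)$, and take the corresponding identity~\eqref{eq:farkas}. List its partial sums followed by $c_i$, and concatenate these lists for $i=1,\dots,M$. We obtain a sequence of at most $N(kd+1)$ derived lines that ends with $c_M$. Every member has the form
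\[
  \ell=\ell'+\theta\ell''+\psi,
\]
where $\ell'$ and $\ell''$ are initial lines or earlier members, $\theta\ge0$, and $\psi$ is either zero or the function $\sigma\circ\phi$ in~\eqref{eq:farkas}. By the choice of the term, $\psi(x)\ge0$. By the form of $\phi$, there is a copy $j$ such that $\psi$ is constant along every silent direction that vanishes on copy $j$.

Suppose that $\ell'$ and $\ell''$ are $\kappa$-safe. The sets $E(\ell)$, $E(\ell')$, $E(\ell'')$ and the entries of copy $j$ together have at most $9gd+d\le10gd$ elements. By~\eqref{eq:usable}, some usable direction $w'$ vanishes on all of them. Then
\[
  \partial_{w'}\ell=\partial_{w'}\ell'+\theta\,\partial_{w'}\ell''
  \ge-\kappa\big(\ell'(x)+\theta\ell''(x)\big)\ge-\kappa\,\ell(x).
\]
By~\eqref{eq:reset}, every usable $w$ that vanishes on $E(\ell)$ has $\partial_w\ell\ge-(\kappa+2B)\,\ell(x)$. Thus $\ell$ is $(\kappa+2B)$-safe.

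By induction, $c_M$ is $\kappa$-safe for
\[
  \kappa=1/\gamma+2BN(kd+1)\le1/\gamma+3BkdN.
\]
By~\eqref{eq:usable}, some usable $w$ vanishes on $E(c_M)$. We have $\partial_wc_M=-1$ and $c_M(x)=\eps$, so $1\le\kappa\eps$. Hence $\eps>0$ and $1/\eps\le1/\gamma+3BkdN$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:leaves}}\label{sec:proof-leaves}

For every assignment $x$, the point $(\xi(x),0)$ with $y=0$ is feasible. For a node $P$, let $X(P)=\{x\in[d]^k:(\xi(x),0)\in P\}$. For a nonempty set $A$ of assignments, let $\dim A$ be the dimension of the polytope $\Conv(z(A))$, and call $A$ \emph{crowded} if $|A|>2^{\dim A}$. A \emph{witness} for $A$ in $P$ is a point $(\xi(\mu),y)\in P$ with $\mu\in\Conv(A)$ and $\sum_jy_j>0$. We view the terms of disjunctions as convex sets in the space of control variables.

We claim that, at every node $P$, every crowded set $A\subseteq X(P)$ has a witness in $P$. The proof is by induction from the root.

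\paragraph{The root.}
A crowded set contains two assignments, and they differ in some copy $j$. Their midpoint $\mu$ has $\mu^j_a\le1/2$ for all $a$. Taking $y_j=1/2$ and all other components of $y$ equal to zero gives a witness.

\paragraph{Branching.}
Let $A\subseteq X(P\cap D)$ be crowded, and take a witness $(\xi(\mu),y)$ for $A$ in $P$. Then $z(\mu)\in\Conv(z(A))\subseteq D$, so the witness lies in $P\cap D$.

\paragraph{Cutting.}
Let the terms be $D_1$ and $D_2$, which may coincide, and let $A\subseteq X(P)$ be crowded. It suffices to find a witness for $A$ in $P\cap D_1$ or in $P\cap D_2$, since the cut keeps both sets. Put $A_i=\{x\in A:z(x)\in D_i\}$, so that $A=A_1\cup A_2$.

Suppose first that some $\Conv(z(A_i))$ contains a point $\zeta$ in the relative interior of $\Conv(z(A))$. Take a witness $(\xi(\mu),y)$ for $A$ in $P$. We can write $\zeta=\theta z(\mu)+(1-\theta)z(\mu')$ with $0<\theta<1$ and $\mu'\in\Conv(A)$. The point $\theta(\xi(\mu),y)+(1-\theta)(\xi(\mu'),0)$ lies in $P$ by convexity. It is a witness for $A$, and its control variables equal $\zeta\in D_i$.

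Otherwise, each nonempty $A_i$ has $\dim A_i\le\dim A-1$. The larger of the two sets satisfies $|A_i|\ge|A|/2>2^{\dim A-1}$, so it is crowded and has a witness in $P$. That point is also a witness for $A$, and its control variables lie in $\Conv(z(A_i))\subseteq D_i$. This proves the claim.

\medskip
A leaf $P$ contains no witness, so $X(P)$ is not crowded, and $|X(P)|\le2^\rho$. Each of the $d^k$ assignments belongs to $X(P)$ for some leaf $P$. There are therefore at least $d^k/2^\rho$ leaves. \qed

\end{document}
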